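# Minimax Estimation of Racial Disparity in Credit Approval under Additive Direct Effects and Bounded Miscalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair lending audits infer race-conditional approval rates from surnames and addresses. The consistent estimators of Fisher, Lesnik and Schäfer and of McCartan et al. require calibrated race probabilities and an exogenous surname. We relax both requirements at once. Every census probability may be wrong by a bounded factor, and every surname and tract may have its own race-specific additive effect on the approval probability. We keep the independence of surname and geography given race, and we require each proxy to have full rank.

For two races, we determine the minimax risk up to constants, at every sample size, by an explicit formula in the census tables. For more races the same upper bound holds, and it is sharp under a condition comparing pairwise and overall likelihood ratios. Where it is sharp, the formula gives necessary and sufficient conditions for point identification and for root-$n$ estimation. The root-$n$ condition is an integral test, and it can hold even when no surname or tract reveals race with certainty. The lower bound already holds when the tables are exact and one proxy is exogenous, provided the analyst does not know which.

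## Introduction

The Equal Credit Opportunity Act forbids racial discrimination in lending, yet outside the mortgage market lenders generally may not record race. Auditors therefore rely on Bayesian Improved Surname Geocoding (BISG), which turns census tables of surnames and tracts into race probabilities [E+09]. Chen et al. showed that thresholding or weighting by these probabilities gives biased disparities [C+19]. Kallus, Mao and Zhou showed that the disparity is only partially identified when the outcome is unrestricted [KMZ22].

McCartan et al. recovered point identification by using surname as an instrument for race [M+24]. Fisher, Lesnik and Schäfer developed least squares and likelihood estimators on the same principle [FLS25]. They assume that the probabilities are calibrated to the applicants (ACC) and that the proxies are independent of approval given race (CI-YZ). Their experiments show how much rests on these assumptions. An additive geographic effect biases least squares, and an income-stratified prior only partly corrects the mismatch between mortgage applicants and the census. Their surname-only estimator avoids the geographic effect, but it still needs an exogenous surname. Surnames carry information about national origin and wealth within a race, and the lender sees them.

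Related work relaxes parts of this framework. McCartan et al. allow effects through a known grouping of names. Elzayn et al. bound the disparity under sign restrictions [E+25]. Kurbucz bounds the bias from miscalibration while keeping an exclusion restriction [K26]. Chasalow, Dasanaike and Imai replace the surname table by name lists, and keep surname exogeneity when estimating disparities [CDI26]. Latent class methods need no tables, but they use three conditionally independent measurements [AMR09, ES26] or several mixtures with common components [KHY26]. Once approval depends on both proxies, it supplies neither.

The closest mathematical work concerns mixtures with two independent measurements. Hall and Zhou showed that these are in general only partially identified [HZ03]. Identification can be restored by observations that belong almost entirely to one component, an idea known as irreducibility or anchoring [BLS10, AGM12]. Jochmans, Henry and Salanié use the tails of one measurement in this way and obtain estimators slower than root-$n$ [JHS17]. Such slow rates are common under identification at infinity [KT10].

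This paper finds the best attainable accuracy when both proxies have additive direct effects and the tables are correct only up to a bounded factor. We assume that the proxies have full rank and are independent given race. The answer, Claim 1, is sharp up to constants for two races, and for more races under the condition (PUR) below. Our estimator alternates between increasingly distinctive surnames of one race and increasingly homogeneous tracts of another. The two tails reinforce each other, so that root-$n$ estimation is possible without anchors. The same estimator recovers the race shares, so this conclusion also applies to the mixing proportions of a two-measurement mixture whose components are known up to a bounded factor.

The proofs are guided by the duality between potentials and flows in an electrical network [LP16], which also governs estimation from pairwise comparisons [HOS19]. The only outside result we use is Le Cam's two-point bound.

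## Notation

| Symbol | Meaning |
|---|---|
| $Y\in\{0,1\}$ | Approval outcome |
| $R\in\mathcal R$ | Unobserved race, one of $k\ge2$ categories |
| $S\in\mathcal S,\ G\in\mathcal G$ | Surname and tract, in finite or countable sets |
| $p_r(s),\ q_r(g)$ | Known census distributions of surname and tract within race $r$ |
| $\pi_r=\mathbb P(R=r)$ | Unknown race share among applicants |
| $\beta_r=\mathbb P(Y=1\mid R=r)$ | Race-conditional approval rate |
| $\theta\in\Theta$ | A law of $(Y,R,S,G)$ in the model |
| $\Gamma$ | A known constant bounding miscalibration and conditioning |

We discard surnames and tracts that have census probability zero for every race. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$ and $\Gamma$. They do not depend on $n$ or on the number of surnames and tracts.

## Posterior Race Distributions and Purity

The surname-only and tract-only posteriors under a uniform prior are the vectors $F$ and $H$ with entries
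$$F_r(s)=\frac{p_r(s)}{\sum_l p_l(s)},\qquad H_r(g)=\frac{q_r(g)}{\sum_l q_l(g)}.$$
The *purity* of a surname or tract for race $r$ is
$$L_r(s)=\max\Big\{1,\frac{p_r(s)}{\max_{l\ne r}p_l(s)}\Big\},\qquad K_r(g)=\max\Big\{1,\frac{q_r(g)}{\max_{l\ne r}q_l(g)}\Big\}.$$
Purity takes values in $[1,\infty]$. A surname or tract of infinite purity is an *anchor*.

Fix an ordered pair of distinct races $(r,h)$. For $t\ge1$ define
$$\mu(t)=p_r\{L_r\ge t\},\qquad M(t)=\sum_s p_r(s)\min\{L_r(s),t\}=1+\int_1^t\mu,\qquad u(t)=\frac t{M(t)},$$
$$\nu(t)=q_h\{K_h\ge t\},\qquad N(t)=\sum_g q_h(g)\min\{K_h(g),t\}=1+\int_1^t\nu,\qquad v(t)=\frac t{N(t)}.$$
Put
$$I(\tau)=\int_1^\tau u'(t)v'(t)\,dt,\qquad \kappa(\tau)=\mu(\tau)N(\tau)+\nu(\tau)M(\tau).$$
The *resistance* of the census tables at purity $\tau$ is
$$\rho(\tau)=\max_{r\ne h}\rho_{rh}(\tau),\qquad \rho_{rh}(\tau)=1+I(\tau)+\frac1{\kappa(\tau)},$$
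where $1/0=\infty$. The purity reachable with $n$ applications is
$$\tau_n=\sup\big(\{1\}\cup\{\tau\ge1:\ \tau^2\rho(\tau)\le n\}\big).$$

We record two elementary facts. Since $t\mu\le M$ and $u'=(M-t\mu)/M^2$ almost everywhere, and likewise for $v$,
$$0\le u'\le1/M,\qquad 0\le v'\le 1/N,\qquad \mu u\le1,\qquad \nu v\le1.\tag{1}$$
The function $\zeta(t)=t/(M(t)N(t))$ has $\zeta(1)=1$, and differentiation gives
$$\zeta'=I'-\frac{t^2\mu\nu}{M^2N^2},\qquad\text{so that}\qquad \zeta\le1+I.\tag{2}$$

## Data-Generating Process

The approval probability has the form
$$\mathbb P(Y=1\mid R=r,S=s,G=g)=\alpha_r(s)+\gamma_r(g),\tag{3}$$
where the functions $\alpha_r$ and $\gamma_r$ are unknown. They need not be small, sparse or smooth, and they may be correlated with purity. Constant $\alpha_r$ and $\gamma_r$ give (CI-YZ). Constant $\alpha_r$ gives the assumption of [M+24], which includes the geographic violation simulated in [FLS25].

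The model contains an ambiguity. Suppose the tables are exact and the race shares are equal. Adding $\eta\,p_r/p_h$ to $\alpha_h$ has the same effect on the observable law as adding $\eta\,q_h/q_r$ to $\gamma_r$. The first change raises $\beta_h$, while the second raises $\beta_r$. The ambiguity is limited only because probabilities must stay in $[0,1]$ where these ratios are large. This is why purity governs the problem.

## Assumptions

**(CI-SG)** *Independent proxies.* Among applicants, $S\perp\!\!\!\perp G\mid R$.

**(ACC-Γ)** *Bounded miscalibration.* For all $r,s,g$, we have $\pi_r\ge1/\Gamma$ and
$$p_r(s)/\Gamma\le\mathbb P(S=s\mid R=r)\le\Gamma p_r(s),\qquad q_r(g)/\Gamma\le\mathbb P(G=g\mid R=r)\le\Gamma q_r(g).$$

**(ADD)** *Additive direct effects.* Equation (3) holds.

**(ID)** *Full rank of each proxy.* The $k\times k$ matrices $(\mathbb E[F_l(S)\mid R=r])$ and $(\mathbb E[H_l(G)\mid R=r])$ have inverses with entries bounded by $\Gamma$ in absolute value.

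**(REG)** *Sampling.* We observe $n$ independent copies of $(Y,S,G)$.

Let $\Theta$ be the set of laws satisfying the first four assumptions. We take $\Gamma\ge k$ large enough that the census tables themselves satisfy (ID). This is possible exactly when each of the families $(p_r)$ and $(q_r)$ is linearly independent. Our rank condition is stronger than that of [FLS25], which concerns the two proxies jointly.

Let $\Theta_0\subset\Theta$ consist of the laws with equal race shares and exact census tables for which at least one of $Y\perp\!\!\!\perp S\mid R,G$ and $Y\perp\!\!\!\perp G\mid R,S$ holds.

The last condition involves only the known tables and is used only for lower bounds.

**(PUR)** *Pairwise and overall purity are comparable.* For all $r\neq h$ and $t>1$,
$$p_r\{p_r\ge\Gamma t\,p_h\}\le\Gamma\,p_r\{L_r\ge t\},\qquad q_r\{q_r\ge\Gamma t\,q_h\}\le\Gamma\,q_r\{K_r\ge t\}.$$
When $k=2$, (PUR) holds for all tables.

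## The Minimax Risk

Write $\mathfrak R_n(\Theta)=\inf_{\hat\beta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\beta-\beta(\theta)\|_\infty$ for the minimax risk under (REG).

**Claim 1 (main theorem).** *There is a constant $C=C(k,\Gamma)$ such that, for every $n$,*
$$\mathfrak R_n(\Theta)\le C/\tau_n .$$
*If $k=2$, or more generally if (PUR) holds, then*
$$\frac1{C\tau_n}\le\mathfrak R_n(\Theta_0)\le\mathfrak R_n(\Theta)\le\frac C{\tau_n}.$$

Thus accuracy of order $1/\tau$ is attained with $\tau^2\rho(\tau)$ applications, compared with $\tau^2$ when race is observed. Under (PUR), an analyst who is unsure which proxy is exogenous already pays the full price. Additive effects of both proxies and bounded miscalibration then cost only a constant factor.

The upper bound follows from Claim 4, and the lower bound is Claim 5.

## The Ladder Estimator

Consider applicants with a surname typical of race $r$ who live in a tract typical of race $h$. Nearly all of them are exceptions to exactly one of the two proxies. Their normalized frequency therefore measures the sum of two contamination rates, one for the surnames and one for the tracts. Along a sequence that alternates between surnames and tracts, these sums telescope. This determines the first contamination rate up to the last, which is small if the last group is very pure.

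**Weights.** Fix $\tau>1$ and a pair $(r,h)$. We use the following functions, with $1\le t\le\tau$. Each is assigned two numbers $\sigma$ and $\omega$.

| Weight | $\sigma$ | $\omega$ |
|---|---|---|
| Soft surname weight $\varphi_t=\min\{L_r,t\}/M(t)$ | $u(t)$ | $2/M(t)$ |
| Soft tract weight $\psi_t=\min\{K_h,t\}/N(t)$ | $v(t)$ | $2/N(t)$ |
| Hard surname weight $\mathbf 1\{L_r\ge\tau\}/\mu(\tau)$ | $1/\mu(\tau)$ | $1/\tau$ |
| Hard tract weight $\mathbf 1\{K_h\ge\tau\}/\nu(\tau)$ | $1/\nu(\tau)$ | $1/\tau$ |

The *own race* of a surname weight is $r$, and that of a tract weight is $h$. Under the census tables, a weight has mean $1$ in its own race and mean at most $\omega$ in every other race. Its second moment is at most $2\sigma$ in every race. Appendix A verifies these bounds. Note that $\omega\ge1/\tau$ in all four cases.

**Claim 2 (ladders).** *Let $\tau\ge B\ge17$ and $\rho_{rh}(\tau)<\infty$. There is a sequence $f_0,\dots,f_m$ of alternating surname and tract weights, of which only the last is hard, with the following properties. Put $\omega_{-1}=1$, $\omega_{m+1}=0$ and $c_j=\omega_{j-1}+\omega_{j+1}$. Then, for an absolute constant $C_0$:*

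- **(L1)** $\sum_{j=0}^m\omega_j\le17/B$.
- **(L2)** $\sum_{j=0}^m c_j\sigma_j\le C_0B\rho_{rh}(\tau)$.
- **(L3)** $\mathbb E_{p_l\otimes q_l}\big(\sum_{j=1}^m f_{j-1}f_j\big)^2\le C_0\rho_{rh}(\tau)$ *for every race $l$.*

Appendix A constructs this *ladder* explicitly from the census tables. We fix one ladder for each ordered pair. The constant $B=B(k,\Gamma)$ is chosen in Claim 3.

**Moments.** To treat application counts and approval counts together, we use dual numbers $z+\delta z'$, where $z,z'$ are real and $\delta^2=0$. The norm $|z+\delta z'|=|z|+|z'|$ is submultiplicative. For a vector or matrix, $|\cdot|$ is the sum of the norms of its entries. The formula
$$(A+\delta A')^{-1}=A^{-1}-\delta A^{-1}A'A^{-1}$$
shows that a bounded dual number or matrix has a bounded inverse whenever its real part does.

Put $W=1+\delta Y$ and $P_\theta f=\mathbb E_\theta[Wf(S,G)]$. Let $\hat Pf$ be the corresponding sample mean. For a dual-valued linear functional $\Delta$, define
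$$e_*=|\Delta(FH^\top)|,\qquad e_j=\begin{cases}|\Delta(f_jH)|&\text{for a surname weight } f_j,\\ |\Delta(Ff_j)|&\text{for a tract weight } f_j.\end{cases}$$
Define the seminorm
$$\|\Delta\|^2=e_*^2+\sum_{\text{ladders}}\Big(\sum_{j=0}^m c_je_j^2+\sum_{j=1}^m|\Delta(f_{j-1}f_j)|^2\Big).$$
For each ladder, define the alternating sum
$$A_\theta(\Delta)=\sum_{j=1}^m(-1)^j\frac{\Delta(f_{j-1}f_j)}{P_\theta f_{j-1}\cdot P_\theta f_j}.$$

**Estimator.** Let
$$J(\theta)=\|\hat P-P_\theta\|+\sum_{\text{ladders}}|A_\theta(\hat P-P_\theta)|.$$
Choose $\hat\theta\in\Theta$ with $J(\hat\theta)\le\inf_\Theta J+1/\tau$, and report $\hat\beta=\beta(\hat\theta)$ and $\hat\pi=\pi(\hat\theta)$. This is a moment estimator with parameter-dependent weights, in the spirit of continuous updating [HHY96]. It is measurable because the sample space is countable.

## Proof of Stable Identification

**Claim 3.** *There is $B=B(k,\Gamma)\ge17$ with the following property. Let $\tau\ge B$ and $\rho(\tau)<\infty$. For any $\theta,\theta'\in\Theta$, with $\Delta=P_{\theta'}-P_\theta$,*
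$$\|\beta'-\beta\|_\infty+\|\pi'-\pi\|_\infty\lesssim\frac1\tau+\|\Delta\|+\sqrt\tau\,\|\Delta\|^2+\sum_{\text{ladders}}|A_\theta(\Delta)|.$$

**Proof.** Primes denote quantities under $\theta'$. No implied constant in this proof depends on $B$.

*Step 1 (factorization).* For a bounded surname function $\varphi$ and a bounded tract function $\psi$, define a row vector $x(\varphi)$ and a column vector $y(\psi)$ by
$$x_l(\varphi)=\pi_l\,\mathbb E[W\varphi\mid R=l],\qquad y_l(\psi)=\frac{\mathbb E[W\psi\mid R=l]}{\mathbb E[W\mid R=l]}.$$
By (ADD) and $\delta^2=0$,
$$\mathbb E[W\mid R=l,S,G]=(1+\delta\alpha_l(S))(1+\delta\gamma_l(G)).$$
Together with (CI-SG), this gives
$$P_\theta(\varphi\psi)=x(\varphi)y(\psi),\qquad x_l(1)=\pi_l(1+\delta\beta_l),\qquad y_l(1)=1.\tag{4}$$

Let $f_j$ be a ladder weight. By (ACC-Γ), the own-race coordinate of $x(f_j)$ or $y(f_j)$ is bounded and has a bounded inverse. The other coordinates are $O(\omega_j)$, and $\omega_j\le1$ by (L1). The numbers $P_\theta f_j$ and $x_l(1)$ are also bounded with bounded inverses.

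*Step 2 (reduction to one matrix).* Let $U$ have rows $x(F_l)$ and let $V$ have columns $y(H_l)$. Both are bounded and have bounded inverses, by (ID) and $\pi_l\geq 1/\Gamma$. Put
$$\Xi=V(V')^{-1}-\mathrm{Id},\qquad \xi=\max_{r\ne h}|\Xi_{rh}|.$$
Since $\sum_lH_l=1$, we have $V\mathbf 1=V'\mathbf 1=\mathbf 1$. Hence $\Xi\mathbf 1=0$ and $|\Xi|\lesssim\xi$.

By (4), $x'(\varphi)V'=x(\varphi)V+\Delta(\varphi H^\top)$. Therefore
$$x'(\varphi)-x(\varphi)=x(\varphi)\Xi+O(|\Delta(\varphi H)|).\tag{5}$$
In particular $U'=U(\mathrm{Id}+\Xi)+O(e_*)$. For a tract weight, substitute this into $U'y'(f_j)=Uy(f_j)+\Delta(Ff_j)$. Writing $\bar e_j=e_j+e_*$, we obtain
$$y(f_j)-y'(f_j)=\Xi\,y'(f_j)+O(\bar e_j).\tag{6}$$
Equation (5) with $\varphi=1$ bounds the left side of the claim by $O(\xi+e_*)$. It remains to bound $\xi$.

*Step 3 (telescoping).* Consider the ladder of $(r,h)$. Define
$$z_j=x_r(f_j),\quad Z_j=\frac{x'_h(f_j)-x_h(f_j)}{z_j}\qquad\text{for a surname weight},$$
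$$z_j=y'_h(f_j),\quad Z_j=\frac{y_r(f_j)-y'_r(f_j)}{z_j}\qquad\text{for a tract weight}.$$
By Step 1 and equations (5) and (6),
$$Z_0=\Xi_{rh}+O(\xi\omega_0+\bar e_0),\qquad |Z_m|\lesssim\omega_m=1/\tau.\tag{7}$$

Let $\varphi$ and $\psi$ be the surname and tract members of $\{f_{j-1},f_j\}$. Equation (4) gives the exact identity
$$\Delta(\varphi\psi)=\big(x'(\varphi)-x(\varphi)\big)y'(\psi)-x(\varphi)\big(y(\psi)-y'(\psi)\big).$$
Keep coordinate $h$ of the first product and coordinate $r$ of the second. Bound the other coordinates using Step 1, (5) and (6). This yields
$$(-1)^j\frac{\Delta(f_{j-1}f_j)}{z_{j-1}z_j}=\pm(Z_{j-1}-Z_j)+O\big(\omega_j(\xi+\bar e_{j-1})+\omega_{j-1}(\xi+\bar e_j)\big).$$
The sign is the same for every $j$ because the weights alternate.

We have $c_0\ge1$ and $\sum_jc_j\le3$, so Cauchy–Schwarz gives $\bar e_0\le\sum_jc_j\bar e_j\lesssim\|\Delta\|$. Summing over $j$ and using (7) and (L1),
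$$|\Xi_{rh}|\lesssim\frac\xi B+\frac1\tau+\|\Delta\|+\Big|\sum_{j=1}^m(-1)^j\frac{\Delta(f_{j-1}f_j)}{z_{j-1}z_j}\Big|.\tag{8}$$

*Step 4 (observable denominators).* For a surname weight, (4) gives $P_\theta f_j=z_j+O(\omega_j)$. For a tract weight it gives $P_{\theta'}f_j=x'_h(1)z_j+O(\omega_j)$. In both cases $|P_{\theta'}f_j-P_\theta f_j|\le e_j$. The quantities $z_j$, $x'_h(1)$ and $P_\theta f_j$ are bounded and have bounded inverses, so
$$\frac1{z_{j-1}z_j}=\frac{x'_h(1)}{P_\theta f_{j-1}\cdot P_\theta f_j}+O(\omega_{j-1}+\omega_j+e_{j-1}+e_j).$$
Since $c_j\ge1/\tau$,
$$\sum_je_j^2\le\tau\|\Delta\|^2.\tag{9}$$
By Cauchy–Schwarz, the last term of (8) is therefore
$$O\big(|A_\theta(\Delta)|+\|\Delta\|+\sqrt\tau\|\Delta\|^2\big).$$
Take the maximum of (8) over all pairs. Choose $B$ large enough that the coefficient of $\xi$ on the right is at most $1/2$, and move that term to the left. This proves the claim. $\square$

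## Properties of the Ladder Estimator

### Finite-sample risk

The next result also covers small failures of (ADD) and (CI-SG).

**Claim 4.** *Let $\tau\ge B$ satisfy $\tau^2\rho(\tau)\le n$. Suppose the data are i.i.d. from a law $\mathbb P^*$ such that, for some $\theta\in\Theta$ and $0\le\varepsilon\le\tau^{-1/2}$,*
$$|\mathbb P^*(y,s,g)-\mathbb P_\theta(y,s,g)|\le\varepsilon\,\mathbb P_\theta(s,g)\quad\text{for all }y,s,g.$$
*Then*
$$\mathbb E^*\big[\|\hat\beta-\beta(\theta)\|_\infty+\|\hat\pi-\pi(\theta)\|_\infty\big]\lesssim1/\tau+\varepsilon.$$

**Proof.**

*Step 1 (reduction to the criterion).* Put $\bar J=J(\theta)+1/\tau$ and $\Delta=P_{\hat\theta}-P_\theta$. Then $J(\hat\theta)\le\bar J$ and $\|\Delta\|\le2\bar J$. For each ladder,
$$A_\theta(\Delta)=A_\theta(\hat P-P_\theta)-A_{\hat\theta}(\hat P-P_{\hat\theta})+(A_{\hat\theta}-A_\theta)(\hat P-P_{\hat\theta}).$$
The first two terms have norm at most $\bar J$. The $j$th coefficients of $A_{\hat\theta}$ and $A_\theta$ differ by $O(e_{j-1}+e_j)$, where the $e_j$ are those of $\Delta$. By (9) and Cauchy–Schwarz, the third term is $O(\sqrt\tau\bar J^2)$. Claim 3 now bounds the estimation error by $O(\bar J+\sqrt\tau\bar J^2)$.

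*Step 2 (sampling error).* Write $P^*f=\mathbb E^*[Wf]$. We have $\mathbb P^*(s,g)\le3\Gamma^2\sum_lp_l(s)q_l(g)$, and
$$\mathbb E^*|(\hat P-P^*)f|^2\le4\,\mathbb E^*[f^2]/n.$$
The entries of $F$ and $H$ lie in $[0,1]$ and the weights are nonnegative. Hence (L2) and (L3) give $\mathbb E^*\|\hat P-P^*\|^2\lesssim\rho(\tau)/n$.

Each $A_\theta(\hat P-P^*)$ is the centered sample mean of a variable of norm $O(\sum_jf_{j-1}f_j)$. By (L3), its second moment is also $O(\rho(\tau)/n)$. Both bounds are $O(\tau^{-2})$.

*Step 3 (misspecification).* For $f\ge0$ we have $|(P^*-P_\theta)f|\le3\varepsilon\,\mathbb E_\theta f$. Consecutive weights have different own races, so $\mathbb E_\theta[f_{j-1}f_j]\lesssim\omega_{j-1}+\omega_j$. By (L1), both $\|P^*-P_\theta\|$ and $|A_\theta(P^*-P_\theta)|$ are $O(\varepsilon)$.

Thus $\mathbb E^*\bar J^2\lesssim(1/\tau+\varepsilon)^2$. Since $\sqrt\tau(1/\tau+\varepsilon)\le2$, Step 1 completes the proof. $\square$

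The upper bound in Claim 1 is trivial if $\tau_n\le2B$. Otherwise, take $\varepsilon=0$ and any $\tau\ge\tau_n/2$ with $\tau^2\rho(\tau)\le n$.

*Note on other links.* Suppose the direct effects are additive on the logit scale and each is at most $\eta\le1/2$ in absolute value. Linearizing the logistic function gives a law satisfying (ADD) whose approval probabilities are within $\eta^2$ of the truth. If the other assumptions hold and $\eta^2\le\tau^{-1/2}$, the error is $O(1/\tau+\eta^2)$. The direct effects then matter only at second order.

### Minimax optimality

**Claim 5.** *Under (PUR), $\mathfrak R_n(\Theta_0)\gtrsim1/\tau_n$.*

**Proof.** We use the following form of Le Cam's bound [T09, Chapter 2]. If two laws of one observation have $n\chi^2\le1/2$, their $n$-fold products are within total variation distance $1/2$. Every estimator of a real parameter then has, under one of the laws, expected absolute error at least a quarter of the difference between the two parameter values.

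Put $\tau=2\tau_n$, so that $n<\tau^2\rho(\tau)$. Choose $(r,h)$ attaining $\rho=\rho(\tau)$.

*Step 1 (two explanations of the data).* On the supports of $p_r$ and $q_h$ respectively, put
$$\tilde L=\max\{1,p_r/(\Gamma p_h)\},\qquad\tilde K=\max\{1,q_h/(\Gamma q_r)\}.$$
Expectations and probabilities involving these variables are taken under $p_r\otimes q_h$. By (PUR), their tail functions are at most $\Gamma\mu$ and $\Gamma\nu$. Hence $\mathbb E\min\{\tilde L,t\}\le\Gamma M(t)$ and $\mathbb E\min\{\tilde K,t\}\le\Gamma N(t)$.

Let $w:[1,\infty]\to[0,1]$ vanish on $[\tau,\infty]$, and put $\eta=1/(9\Gamma^2\tau)$. Start from equal race shares, exact tables and approval probability $1/2$. Define two laws:

- Under $\theta_0$, add $\eta\,w(\tilde L(s))\,p_r(s)/p_h(s)$ to the approval probability of race $h$.
- Under $\theta_1$, add $\eta\,w(\tilde K(g))\,q_h(g)/q_r(g)$ to the approval probability of race $r$.

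A term with zero numerator is read as zero. Each addition is at most $\eta\Gamma\tau\le1/4$, so both laws lie in $\Theta_0$. They satisfy
$$\beta_h(\theta_0)-\beta_h(\theta_1)=\eta\,\mathbb Ew(\tilde L),$$
$$\mathbb P_{\theta_0}(1,s,g)-\mathbb P_{\theta_1}(1,s,g)=\frac\eta k\,p_r(s)q_h(g)\big(w(\tilde L)-w(\tilde K)\big).$$
Their common law of $(S,G)$ is at least
$$\frac1k\max\{p_rq_r,\,p_hq_h\}\ge\frac{p_rq_h}{k\Gamma\min\{\tilde L,\tilde K\}}.$$
All approval probabilities lie in $[1/2,3/4]$. It follows that
$$\chi^2\le3\Gamma\eta^2\,\mathcal E(w),\qquad\mathcal E(w)=\mathbb E\big[\min\{\tilde L,\tilde K\}\,(w(\tilde L)-w(\tilde K))^2\big],\tag{10}$$
with the convention $\infty\cdot0=0$.

*Step 2 (a sharp cutoff).* For $w(t)=\mathbf 1\{t<\tau\}$, independence of $\tilde L$ and $\tilde K$ gives $\mathcal E(w)\le\Gamma^2\kappa(\tau)$. Also $\mathbb Ew(\tilde L)\ge1-\Gamma\mu(\tau)\ge1-\Gamma\kappa(\tau)$.

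*Step 3 (a gradual cutoff).* If $I(\tau)>0$, take $w(t)=1-I(\min\{t,\tau\})/I(\tau)$. Write the square in (10) as a double integral. The contribution of $\{\tilde K<\tilde L\}$ is
$$\frac2{I(\tau)^2}\iint_{1<t<x<\tau}I'(t)I'(x)\,\mathbb E[\tilde K;\tilde K<t]\,\mathbb P(\tilde L>x)\,dt\,dx.$$
This is at most
$$\frac{2\Gamma^2}{I(\tau)^2}\int_1^\tau I'(x)\mu(x)\int_1^xI'(t)N(t)\,dt\,dx.$$
By (1), $I'N\le u'$ and $\mu u\le1$, so the contribution is at most $2\Gamma^2/I(\tau)$. The event $\{\tilde L<\tilde K\}$ is symmetric. Hence $\mathcal E(w)\le4\Gamma^2/I(\tau)$.

Next, $I'\le u'$ implies $\mu\le1/u\le1/(1+I)$. Therefore
$$\mathbb Ew(\tilde L)\ge1-\frac\Gamma{I(\tau)}\int_1^\tau\mu I'\ge1-\frac{\Gamma\log(1+I(\tau))}{I(\tau)}.$$

*Step 4 (conclusion).* If $\rho\ge3$, then $I(\tau)\ge\rho/3$ or $1/\kappa(\tau)\ge\rho/3$. So there is $\rho_0=\rho_0(\Gamma)\ge3$ such that, whenever $\rho\ge\rho_0$, one of the two cutoffs satisfies
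$$\mathcal E(w)\le12\Gamma^2/\rho,\qquad\mathbb Ew(\tilde L)\ge1/2.$$
Then (10) gives $n\chi^2\le1/2$, with $\chi^2=0$ if $\rho=\infty$. The risk is at least $\eta/8\gtrsim1/\tau$.

If $\rho<\rho_0$, then $n<\rho_0\tau^2$. Compare constant approval probability $1/2$ with the law that adds the constant $1/(4\tau\sqrt{\rho_0})$ for race $h$. Again $n\chi^2\le1/2$, and the risk is $\gtrsim1/\tau$. $\square$

The same two laws separate the disparity $\beta_h-\beta_r$ at least as much as they separate $\beta_h$. The lower bound therefore applies to that disparity as well.

### Point identification and root-$n$ estimation

Put $\tau_\infty=\min_{r\ne h}\max\{\sup_sL_r(s),\ \sup_gK_h(g)\}$.

**Claim 6.** *Assume $k=2$ or (PUR).*

1. *The largest diameter of an identified set for $\beta$ in $\Theta$ is $\asymp1/\tau_\infty$. In particular, $\beta$ is point-identified throughout $\Theta$ if and only if $\tau_\infty=\infty$.*
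2. *For fixed tables, $\sup_n\sqrt n\,\mathfrak R_n(\Theta)<\infty$ if and only if every ordered pair satisfies*
$$\int_1^\infty\Big(\frac t{M(t)}\Big)'\Big(\frac t{N(t)}\Big)'dt<\infty.$$

*The upper bound on the diameter and both sufficiency statements hold without (PUR).*

**Proof.**

*Step 1 (identification).* The resistance is finite below $\tau_\infty$ and infinite above it. Claim 3 with $\Delta=0$ bounds the diameter by $O(1/\tau)$ for every $B\le\tau<\tau_\infty$. If $\tau_\infty\le B$, the bound is trivial. Conversely, if $\tau_\infty<\infty$, the sharp cutoff at $\tau=2\tau_\infty$ gives two observationally identical laws whose approval rates differ by $\gtrsim1/\tau_\infty$.

*Step 2 (divergent integral).* If $I(\infty)=\infty$ for some pair, then $\rho(\tau)\to\infty$. Hence $\tau_n=o(\sqrt n)$, and Claim 5 applies.

*Step 3 (convergent integral).* Suppose $I(\infty)<\infty$ for every pair. Fix a pair and $\tau$, and evaluate $M,N,\mu,\nu,\kappa$ at $\tau$. For $t\ge\tau$, the arithmetic–geometric mean inequality gives
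$$M(t)N(t)\le(M+t\mu)(N+t\nu)\le MN\Big(1+\frac{t\kappa}{2MN}\Big)^2.$$
By (2), $\zeta$ is bounded, so $\kappa>0$. Take $t=2MN/\kappa$, which is at least $\tau$ by (1). Then $1/(2\kappa)\le\zeta(t)\le1+I(\infty)$. Thus $\rho$ is bounded, and Claim 1 gives the root-$n$ rate. $\square$

## Analytic Scenarios

### The *Anchor* Scenario

Suppose a fraction at least $\mu_0>0$ of every race has an anchor surname. Then $I\le u-1\le1/\mu_0-1$ and $\kappa\ge\mu_0$. Hence $\rho\le2/\mu_0$, and the risk is $O((n\mu_0)^{-1/2})$.

### The *Finite Table* Scenario

Suppose the tables are finite and strictly positive, so that $\tau_\infty<\infty$. Under (PUR), the risk follows $1/\tau_n$ down to a floor of order $1/\tau_\infty$. This floor is set by the purest surnames and tracts. It can be small even when most applicants have ambiguous BISG probabilities.

### The *Power Law* Scenario

Suppose (PUR) holds and, for every pair, $\mu(t)\asymp t^{-a}$ and $\nu(t)\asymp t^{-b}$ with $a,b>0$. There are then no anchors. By symmetry we may take $a\le b$. Appendix B gives such tables for every $k$ and derives the following orders for large $\tau$ and $n$. Here the constants may depend on the tables.

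| Tails | $\rho(\tau)$ | Minimax risk |
|---|---|---|
| $a+b<1$ | $1$ | $n^{-1/2}$ |
| $a+b=1$ | $\log\tau$ | $(\log n/n)^{1/2}$ |
| $a+b>1,\ b<1$ | $\tau^{a+b-1}$ | $n^{-1/(1+a+b)}$ |
| $b=1$ | $\tau^a/\log\tau$ | $(n\log n)^{-1/(2+a)}$ |
| $b>1$ | $\tau^a$ | $n^{-1/(2+a)}$ |

For comparison, Example 7 of [JHS17] treats Pareto components whose tail indices have ratio $1+1/a$. The likelihood ratio then has tail exponent $a$, and their estimators approach the rate $n^{-1/(2+a)}$ in the last row. When $b<1$, the ladder improves on this by a power of $n$. At $a=b=0.4$, for instance, it improves $n^{-5/12}$ to $n^{-1/2}$.

## Conclusion

Racial disparities can be estimated without an exogenous proxy and without exact calibration. We require full-rank proxies that are independent given race, additive direct effects, and census tables correct up to a bounded factor. For two races, and for more under (PUR), the resistance $\rho$ determines the attainable accuracy up to constants. It can be computed before any application is seen. In this model it plays the diagnostic role that [FLS25] give to the condition number under exogeneity.

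The results are theoretical. We have not optimized the constants, given an efficient algorithm for minimizing $J$, or tested the estimator on lending data. Open problems include (i) the exact risk for three or more races without (PUR), (ii) the exact risk under a logistic link, and (iii) substantial dependence between surname and geography within a race.

## Appendix A. Proof of Existence of Ladders

We prove Claim 2. All constants here are absolute. Write $\rho=\rho_{rh}(\tau)$, and write $\mathbb E_l$ for expectation under $p_l\otimes q_l$.

*Step 1 (moments of the weights).* Let $l\ne r$. On $\{L_r>1\}$ we have $p_l\min\{L_r,x\}\le p_r$. Treating $\{L_r=1\}$ separately gives
$$\mathbb E_l[\min\{L_r,t\}\min\{L_r,x\}]\le1+M(t)\le2M(t).$$
The same argument applies to tracts. Thus, for all $t,x\ge1$,
$$\mathbb E_l[\varphi_t\varphi_x]\le\frac2{M(x)}\quad(l\ne r),\qquad\mathbb E_l[\psi_t\psi_x]\le\frac2{N(x)}\quad(l\ne h).\tag{11}$$
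Taking $t=1$ and $t=x$ bounds the first two moments of a soft weight by $\omega\le2$ outside its own race. In its own race, every weight has mean $1$ and is bounded by $\sigma\ge1$, so its second moment is at most $\sigma$. Outside its own race, a hard weight has mean at most $1/\tau$ and second moment at most $\sigma/\tau$. This proves the moment bounds stated before Claim 2.

*Step 2 (construction).* The claim is symmetric in surnames and tracts, so we may assume $\mu(\tau)N(\tau)\ge\nu(\tau)M(\tau)$. Then
$$\frac1{\mu(\tau)N(\tau)}\le2\rho.\tag{12}$$
The ladder ends with the hard surname weight. There are three cases.

If $N(\tau)<B$, use that weight alone. Then $\sigma_0\le2B\rho$ by (12).

If $M(\tau)<B\le N(\tau)$, precede it by $\psi_\tau$. Then $\sigma_0=\zeta(\tau)M(\tau)\le B\rho$ by (2).

Otherwise, let $t_0\le\tau$ be the first point at which $\min\{M,N\}=B$. Given $t_{i-1}<\tau$, let $t_i$ be the first point of $[t_{i-1},\tau]$ at which both $M\ge2M(t_{i-1})$ and $N\ge2N(t_{i-1})$. If there is none, put $t_i=\tau$. The sequence ends at some $t_d=\tau$. Both functions at least double at every step except possibly the last. By continuity, at every step one of them at most doubles.

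Form a tree on the vertices $\varphi_{t_i},\psi_{t_i}$, $0\le i\le d$, with the following edges of *level* $i$:

- Join $\varphi_{t_i}$ to $\psi_{t_i}$.
- For $i\ge1$, join $\varphi_{t_{i-1}}$ to $\psi_{t_i}$ if $M(t_i)\le2M(t_{i-1})$. Otherwise join $\psi_{t_{i-1}}$ to $\varphi_{t_i}$.

Every edge $\{\varphi_t,\psi_{t'}\}$ of level $i$ satisfies
$$\frac{\max\{t,t'\}}{M(t)N(t')}\le2\zeta(t_i).\tag{13}$$
Start at $\psi_{t_0}$ if $M(t_0)=B$, and at $\varphi_{t_0}$ otherwise. Then $\sigma_0=B\zeta(t_0)\le B\rho$. Follow the tree to $\psi_\tau$ and append the hard weight. The subscripts along this path do not decrease.

Since $\min\{M(t_i),N(t_i)\}\ge2^{i-1}B$, we have $\sum_j\omega_j\le16/B+1/\tau\le17/B$. This proves (L1), which is immediate in the first two cases.

*Step 3 (total cost).* In the third case, we show that
$$\sum_{i=0}^d\zeta(t_i)\le39\,(1+I(\tau)).\tag{14}$$
Put $\lambda_1=\mu u$ and $\lambda_2=\nu v$. These lie in $[0,1]$ and are the derivatives of $\log M$ and $\log N$ with respect to $\log t$. Let
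$$D=\lambda_1\lambda_2+(1-\lambda_1)(1-\lambda_2),$$
and note that $D\ge\lambda_1(1-\lambda_1)$. We have $I'=\zeta(1-\lambda_1)(1-\lambda_2)/t$. By (2), $\zeta'=I'-\zeta\lambda_1\lambda_2/t$. Therefore
$$|\zeta'|\le\frac{\zeta D}t,\qquad\int_1^\tau\zeta D\,\frac{dt}t=2I(\tau)+1-\zeta(\tau)\le2(1+I(\tau)).\tag{15}$$
Since $\mu$ is nonincreasing, for $t<t'$ we also have
$$\lambda_1(t')-\lambda_1(t)\le\int_t^{t'}\mu u'\,dx=\int_t^{t'}\lambda_1(1-\lambda_1)\frac{dx}x\le\int_t^{t'}D\,\frac{dx}x.\tag{16}$$

Fix $2\le i\le d-1$, and suppose that $\int_{t_{i-2}}^{t_i}D\,dt/t<1/8$. On $[t_{i-1},t_i]$ we have $\int\lambda_1\,dt/t\ge\log2$. If $\lambda_1\le3/4$ throughout that interval, then $D\ge\lambda_1/4$ there, which contradicts the supposition. So $\lambda_1>3/4$ at some point of it. By (16), $\lambda_1>1/2$ throughout $[t_{i-2},t_{i-1}]$. On this earlier interval,
$$\int D\,\frac{dt}t\ge\frac12\int\lambda_2\,\frac{dt}t\ge\frac{\log2}2,$$
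which is again a contradiction. Hence $\int_{t_{i-2}}^{t_i}D\,dt/t\ge1/8$.

Put $Q_i=\int_{t_{i-2}}^{t_i}\zeta D\,dt/t$. The minimum of $\zeta$ on $[t_{i-2},t_i]$ is at most $8Q_i$, and its variation there is at most $Q_i$ by (15). Thus $\zeta(t_i)\le9Q_i$. Almost every point lies in at most two of these intervals, so these indices contribute at most $36(1+I(\tau))$. The indices $0$, $1$ and $d$ are bounded by (2). This proves (14).

*Step 4 (proof of (L2)).* By definition,
$$\sum_jc_j\sigma_j=\sigma_0+\sum_{j=1}^m(\sigma_{j-1}\omega_j+\omega_{j-1}\sigma_j).$$
Step 2 bounds $\sigma_0$ by $2B\rho$. By (13), an edge of level $i$ contributes at most $8\zeta(t_i)$, and each level has at most two edges. The final pair, when present, contributes
$$\frac{v(\tau)}\tau+\frac2{\mu(\tau)N(\tau)}\le1+4\rho.$$
Together with (14), this proves (L2).

*Step 5 (proof of (L3)).* Consider a path edge $\{\varphi_t,\psi_{t'}\}$ of level $i$, and the same or a later edge $\{\varphi_x,\psi_{x'}\}$ of level $i'\ge i$. The doubling property gives
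$$N(t')/N(x')\le2^{1+i-i'},\qquad M(t)/M(x)\le2^{1+i-i'}.$$
For $l\ne h$, use $\varphi_t\le u(t)$ and $\mathbb E_l\varphi_x\le2$, followed by (11) and (13):
$$\mathbb E_l[\varphi_t\psi_{t'}\varphi_x\psi_{x'}]\le2u(t)\cdot\frac2{N(x')}\le16\,\zeta(t_i)\,2^{i-i'}.$$
For $l=h$, exchanging surnames and tracts gives the same bound. Sum over pairs of edges and apply (14). The sum of the products of consecutive soft weights then has second moment $O(\rho)$.

By Step 1 and (12), the product of $\psi_\tau$ and the hard weight has second moment at most $2/(\mu(\tau)N(\tau))\le4\rho$ in every race. The triangle inequality in $L^2$ gives (L3). $\square$

## Appendix B. Derivation of the Power Law Rates

For an example of such tables, take $\mathcal S=\mathcal R\times\{1,2,\dots\}$. Let $p_l(r,i)$ be proportional to $2^{-ai}$ if $l=r$ and to $2^{-(a+1)i}$ otherwise. Then $L_r(r,i)=2^i$, the distributions are linearly independent, and the surname half of (PUR) holds. Define the tract table in the same way with exponent $b$.

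Now let $\mu(t)\asymp t^{-a}$. For large $t$, $M(t)$ has order $t^{1-a}$, $\log t$ or $1$, according as $a<1$, $a=1$ or $a>1$. Extend $\mu$ by $1$ on $[0,1]$. There is $C_1$ such that $\mu(t)\le\mu(x)/2$ whenever $t\ge C_1$ and $x\le t/C_1$. Hence
$$M(t)-t\mu(t)=\int_0^t(\mu(x)-\mu(t))\,dx\ge\tfrac12M(t/C_1)\gtrsim M(t).$$
So $u'\asymp1/M$ for large $t$, and likewise $v'\asymp1/N$. It follows that
$$1+I(\tau)\asymp1+\int_1^\tau\frac{dt}{M(t)N(t)}.$$
With $a\le b$, there are three cases.

- If $b<1$, the integrand has order $t^{a+b-2}$ and $\kappa(\tau)\asymp\tau^{1-a-b}$. This gives the first three rows of the table.
- If $b=1$, then $\kappa(\tau)\asymp\tau^{-a}\log\tau$ and the integral is $O(\tau^a/\log\tau)$.
- If $b>1$, then $\kappa(\tau)\asymp\tau^{-a}$ and $I(\tau)\le u(\tau)\le1/\mu(\tau)\lesssim\tau^a$.

Solving $\tau^2\rho(\tau)\asymp n$ and applying Claim 1 gives the stated risks. $\square$
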